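# A Product Law for Learning the Set-Point Feedforward of Noisy LTI Systems from Short Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two-degree-of-freedom (2DOF) PI controller needs the constant input that holds the plant at its set-point. Step-test designs find this input by waiting for the plant to settle. In this paper, we determine how accurately it can be learned from $N$ bounded-input experiments of any given duration, as $N\to\infty$. The plant is any minimal linear system, stable or not, that satisfies the usual rank condition and has Gaussian noises and initial state. The optimal error is $N^{-1/2}$ times the product of two quantities: the cost of steering the plant to the set-point and the error of detecting a constant input offset. For $m$ inputs and $p$ outputs, our upper and lower bounds differ by a factor of $4$ in duration and $500\sqrt{mp}$ in error, independently of the order. The upper bound is attained by a method that knows neither the order nor the noise covariances. The lower bound applies to every adaptive method that must also work under small perturbations of the matrices of the innovation form, including the feedthrough. For single-input single-output plants that start at rest and have only measurement noise, we evaluate the law in closed form. For stable plants of this kind, we also determine the worst-case duration of a single experiment up to absolute constants.

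## I. Introduction

Holding an output at a prescribed value is one of the most common tasks in control. A 2DOF PI controller does so by adding a constant feedforward input to a PI loop. With a model, the ideal feedforward is the solution of a linear equation. Without one, it must be learned from experiments, which may have to be much shorter than the settling time of the plant.

The classical model-free solution is due to Davison [1]: apply a step to each input, wait, and invert the measured steady-state gain. Kiyota and Sato [2] analyzed this procedure under process and measurement noise. Their guarantee requires a stabilizing proportional gain and a horizon longer than the closed-loop time constant, and it has an error floor. They compared it with identification by the Ho–Kalman method [3]. That comparison is between upper bounds, so it leaves open how much data the problem itself requires.

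Several related results are known. Steady-state quantities can be computed from transient data [4], [5]. The variance of static-gain estimates has been studied for long stationary experiments [6]. Instance-optimal rates are known when the whole state is observed [7], and experiment duration has recently been studied for robust stabilization [8]. In signal recovery, adapting to an unknown filter costs the square of its norm in the worst case [9]. To our knowledge, these works do not (i) give matching bounds for each partially observed plant at each finite horizon, (ii) identify the plant properties that govern such bounds, or (iii) limit what a model-based feedforward design can gain over a model-free one.

Our contributions are as follows.

- We give a model-free design that uses only random step tests. For every minimal plant satisfying the rank condition, its asymptotic error is bounded by a multiple of a steering cost times a detection error (Theorem 1). It needs no stability, stabilizing gain, or signal-to-noise condition.
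- We prove a matching local lower bound for all adaptive experiments with bounded inputs (Theorem 2). The comparison plants are rank-one perturbations of the innovation form. The match is up to the factors stated in the abstract.
- For single-input single-output (SISO) plants at rest with only measurement noise, we express the law through the moduli of the poles, up to a factor exponential in the order (Theorem 3). For stable plants of this kind with order $n$ and time constants at most $\tau$, the minimax duration of one experiment grows as $\tau^{4n/(4n+1)}$ (Theorem 4).

Section II introduces the plant and the two quantities, and Section III states the problem. Section IV presents the proposed method. Section V gives the lower bound and the comparison with model-based methods. Section VI treats SISO plants, and Section VII concludes. Proofs are in the Appendix.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$, or operator norm. The adjoint and pseudoinverse of $\mathcal L$ are $\mathcal L^*$ and $\mathcal L^+$. Causal convolution is written $*$, and the Kullback–Leibler divergence is $\mathrm{KL}$. We write $X_N=O_P(a_N)$ if $X_N/a_N$ is bounded in probability, and $o_P(1)$ for convergence to zero in probability.

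## II. Preliminaries

Consider the linear time-invariant (LTI) system

$$
\begin{aligned}
dx&=(Ax+Bu)\,dt+W^{1/2}d\omega_1,\\
dY&=(Cx+Du)\,dt+V^{1/2}d\omega_2,
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $Y\in\mathbb R^p$ is the integrated measurement, with $Y(0)=0$. Here $W\succeq O$ and $V\succ O$. The standard Brownian motions $\omega_1,\omega_2$ and the initial state $x(0)\sim\mathcal N(\mu,\Sigma_0)$ are independent. This is the model of [2], with a Gaussian initial state and a feedthrough $D$.

Fix a set-point $y^\star\ne0$. Write $z=(x,u)$ and $Jz=u$, and define

$$
M=\begin{pmatrix}A&B\\C&D\end{pmatrix},\quad
r=\begin{pmatrix}0\\y^\star\end{pmatrix},\quad
\bar A=\begin{pmatrix}A&B\\O&O\end{pmatrix},\quad
\bar B=\begin{pmatrix}O\\I\end{pmatrix}.
$$

**Assumption 1.** The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $M$ has full row rank.

The correct feedforward inputs form the affine set $\mathcal U^\star(M)=\{Jz:Mz=r\}$. It is parallel to $\mathcal U^0=J\ker M$. By observability, $J$ is injective on $\ker M$, so $\dim\mathcal U^0=m-p$.

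Kalman–Bucy filtering [10] shows that $(u,Y)$ has the same law as in the *innovation form*

$$
\begin{aligned}
d\hat x&=(A\hat x+Bu)\,dt+K(t)\,d\omega,\qquad \hat x(0)=\mu,\\
dY&=(C\hat x+Du)\,dt+V^{1/2}d\omega.
\end{aligned}\tag{2}
$$

Here $\omega$ is a standard Brownian motion and $K(t)=P(t)C^\top V^{-1/2}$, where $P(t)$ is the filter's error covariance. Let $\hat\Sigma(t)=\mathbb E[\hat x(t)\hat x(t)^\top]$ for $u=0$.

**Definition 1 (steering cost).** For $H>0$, let

$$
S(H)=\frac1H\int_0^H\left[e^{\bar At}\bar B\bar B^\top e^{\bar A^\top t}
+\begin{pmatrix}\hat\Sigma(t)&O\\O&O\end{pmatrix}\right]dt,
$$

$$
\Gamma(H)=\left[r^\top\big(MS(H)M^\top\big)^{-1}r\right]^{1/2}.
$$

Controllability gives $S(H)\succ O$. If $\hat\Sigma=O$, then $\Gamma(H)$ is the least value of $\sqrt H\|\dot u\|$ among inputs with $u(0)=0$ that move the plant from rest to a set-point equilibrium in time $H$. The term $\hat\Sigma$ counts the observed random motion as an additional actuator.

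The noise-free output from $z$ under a constant input is

$$
(\mathcal Yz)(t)=(C\ \ D)e^{\bar At}z
=Cx+Du+\int_0^tCe^{As}(Ax+Bu)\,ds.\tag{3}
$$

The output produced by a disturbance $\theta=(\theta^w,\theta^v)$ is

$$
(\mathcal F\theta)(t)=\int_0^tCe^{A(t-s)}W^{1/2}\theta^w(s)\,ds+V^{1/2}\theta^v(t).
$$

By (3) and observability, on any interval $[0,H]$,

$$
\ker\mathcal Y=\ker M,\qquad \mathcal Yz\equiv y^\star\iff Mz=r.\tag{4}
$$

**Definition 2 (detection error).** For $H>0$, let

$$
\Delta(H)=\max\big\{\operatorname{dist}(Jz,\mathcal U^0):\ \mathcal Yz=\mathcal F\theta\text{ on }[0,H],\ \|\theta\|\le1\big\}.
$$

Thus $\Delta(H)$ is the largest input offset that a unit-energy disturbance can hide for time $H$. By Lemma 1 in the Appendix, it is also the worst-direction standard deviation of the best linear unbiased estimate of the offset, when the model is known and the initial state is not.

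## III. Problem Formulation

A *method* performs $N$ experiments of duration $T$ and returns $\hat u\in\mathbb R^m$. Each experiment has a fresh initial state and fresh noise. The input may depend causally on all previous measurements and on a random seed, subject to $\|u(t)\|\le1$. Closed-loop equations are understood in the weak sense; their laws are unique by Girsanov's theorem.

A method that simply returns a point of $\mathcal U^\star(M)$ is perfect for one plant. To exclude this, we require it to work for nearby plants as well. Let $\mathsf P(M')$ denote system (2) with $M$ replaced by $M'$ and with $\mu,K,V$ unchanged. Write $\mathbb P_{M'}$ for the corresponding probability.

**Definition 3.** The *optimal error constant* $\mathcal R(T)$ is the infimum of the numbers $c$ for which some sequence of methods satisfies

$$
\limsup_{N\to\infty}\ \mathbb P_{M_N}\!\left(\operatorname{dist}\big(\hat u,\mathcal U^\star(M_N)\big)>\frac c{\sqrt N}\right)\le\frac13
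$$

for every sequence $M_N\to M$.

The methods in this definition may use all parameters of the nominal plant. Asymptotically, accuracy $\epsilon$ corresponds to $\mathcal R(T)^2/\epsilon^2$ experiments.

**Problem 1.** Determine $\mathcal R(T)$, and approach it without knowing $n,A,B,C,D,W,V,\mu$, or $\Sigma_0$.

## IV. Proposed Method

The method has two parts. First, it combines shifted records into a virtual trajectory that rests at the set-point. Second, it learns a filter that measures the remaining offset. The first part is a data-driven form of Posicast input shaping [11], with past data used as instruments as in subspace identification [12]. We combine the two parts by the debiasing principle of [13], [14].

Put $H=T/2$. Each experiment uses a constant input $u$ with independent, equiprobable entries $\pm m^{-1/2}$. For $s\in[0,H]$, define the past and future of its record by

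$$
\phi_s=(1,u,Y\mathbf 1_{[0,s]})\in\mathbb X,\qquad
f_s(t)=Y(s+t)-Y(s)\quad(0\le t\le H),
$$

where $\mathbb X=\mathbb R^{1+m}\times L^2([0,H];\mathbb R^p)$. A noise-free plant at the set-point has the future $\iota(t)=ty^\star$.

An overline denotes the average over $s\in[0,H]$. For $g\in L^2([0,H];\mathbb X)$, $q\in L^2([0,H];\mathbb R^p)$, and $a\in\mathbb R^m$, set

$$
\zeta_s(g)=\langle g(s),\phi_s\rangle,\qquad e_s(a,q)=a^\top u-\langle q,f_s\rangle,
$$

$$
\mathcal Lg=\mathbb E\,\overline{\zeta_sf_s},\qquad
\mathcal Vg=\mathbb E\,\overline{\zeta_su},\qquad
\alpha(g)=\mathbb E\,\overline{\zeta_s^2},\qquad
\beta_a(q)=\mathbb E\,\overline{e_s^2}.
$$

A hat on one of these four objects replaces $\mathbb E$ by the mean over the first $\lfloor N/2\rfloor$ experiments. The mean over the remaining experiments is $\tilde{\mathbb E}$.

**Algorithm 1 (feedforward design).** Given $y^\star,T,N$:

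1. Run $N$ random step tests, and set $\kappa=N^{-1/3}$.
2. Compute
$$\hat g=\arg\min_g\ \kappa^{-2}\|\hat{\mathcal L}g-\iota\|^2+\hat\alpha(g)+\kappa\|g\|^2.$$
3. For each standard basis vector $a\in\mathbb R^m$, compute
$$\hat q_a=\arg\min_q\ \kappa^{-2}\|\hat{\mathcal L}^*q-\hat{\mathcal V}^*a\|^2+\hat\beta_a(q)+\kappa\|q\|^2.$$
4. Return the vector $\hat u$ defined by
$$a^\top\hat u=\langle\hat q_a,\iota\rangle+\tilde{\mathbb E}\,\overline{\zeta_s(\hat g)\,e_s(a,\hat q_a)}.\tag{5}$$

Steps 2 and 3 are strongly convex least-squares problems. The minimizer $\hat q_a$ is linear in $a$, so (5) holds for every $a\in\mathbb R^m$.

**Theorem 1.** *Suppose that Assumption 1 holds. For every $T>0$, $\delta\in(0,1)$, and sequence $M_N\to M$, Algorithm 1 satisfies*

$$
\limsup_{N\to\infty}\ \mathbb P_{M_N}\!\left(\operatorname{dist}\big(\hat u,\mathcal U^\star(M_N)\big)>
\sqrt{\frac{6mp}{\delta N}}\;\Gamma(T/2)\,\Delta(T/2)\right)\le\delta.
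$$

*Proof.* See Appendix B. ∎

**Remark 1.** The error tends to zero at every fixed horizon, even if the plant is unstable or has integrators. The number of experiments needed to reach the asymptotic regime depends on the plant, in particular through $\|\mathcal L^+\|$.

## V. Comparison with Model-Based Methods

We next show that the same product limits every method, even one that is told that the plant is one of two given candidates.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $T>0$. There are matrices $M'_N$ such that $M'_N-M$ has rank one and norm $O(N^{-1/2})$, with the following property. For all sufficiently large $N$, every method satisfies*

$$
\max_{M'\in\{M,M'_N\}}\mathbb P_{M'}\!\left(\operatorname{dist}\big(\hat u,\mathcal U^\star(M')\big)\ge
\frac{\Gamma(2T)\,\Delta(2T)}{100\sqrt N}\right)\ge\frac38.
$$

*Proof.* See Appendix C. ∎

The perturbation reads the signal that is hardest to excite and injects it in the direction that is hardest to detect. Both attenuations act during an experiment, while neither acts at equilibrium. This is why the two quantities multiply.

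**Corollary 1 (product law).** *Under Assumption 1, for every $T>0$,*

$$
\frac1{100}\,\Gamma(2T)\,\Delta(2T)\ \le\ \mathcal R(T)\ \le\ 5\sqrt{mp}\;\Gamma(T/2)\,\Delta(T/2).
$$

*In particular, Algorithm 1 with duration $4T$ attains the error constant $500\sqrt{mp}\,\mathcal R(T)$.*

*Proof.* Take $\delta=1/3$ in Theorem 1. For the lower bound, choose for each $N$ the worse of the two plants in Theorem 2. ∎

Hence knowledge of the order, knowledge of the noise model, input design, and feedback together gain at most these factors over Algorithm 1. None of the factors depends on $n$.

**Remark 2.** The class of comparison plants matters in two respects.

(i) The perturbation may change $D$. We do not claim the lower bound for a designer who knows both the exact order and that $D=O$.

(ii) In (2), the process noise has time-varying intensity and is correlated with the measurement noise. If $W=\Sigma_0=O$, the comparison plants are again of the form (1). In general, one may instead perturb $M$ in (1), keeping $W,V,\mu,\Sigma_0$ fixed. Theorem 2 then holds with $\hat\Sigma(t)$ in Definition 1 replaced by the second moment of the unforced state $x(t)$; see Appendix C.

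## VI. Explicit Formulas for SISO Plants

### A. Dependence on the poles

Let $m=p=1$, $n\ge1$, and $d(s)=\det(sI-A)$. By spectral factorization, there is a real monic polynomial $c$ of degree $n$ with

$$
V|c(\mathrm j\xi)|^2=|d(\mathrm j\xi)|^2\left(V+\|C(\mathrm j\xi I-A)^{-1}W^{1/2}\|^2\right),\qquad\xi\in\mathbb R.
$$

If $W=O$, we take $c=d$. For a monic polynomial $f$ with roots $\lambda_1,\dots,\lambda_n$, define

$$
\mathsf M_f(H)=\prod_{i=1}^n\max\left\{|\lambda_i|,\frac{7n}H\right\}.
$$

**Theorem 3.** *Under Assumption 1,*

$$
10^{-n}\le\frac{\Delta(H)\,|\det M|}{\sqrt{V/H}\;\mathsf M_c(H)}\le\sqrt2,
\qquad
\frac{\Gamma(H)\,|\det M|}{|y^\star|\,\mathsf M_d(H)}\le\sqrt2.
$$

*If $W=O$ and $x(0)=0$, the second ratio is also at least $10^{-n}$.*

*Proof.* See Appendix D. ∎

For $W=O$ and $x(0)=0$, Corollary 1 therefore gives

$$
\mathcal R(T)=e^{O(n)}\,\frac{|y^\star|}{(\det M)^2}\sqrt{\frac VT}\ \prod_{i=1}^n\max\left\{|\lambda_i|,\frac nT\right\}^2,\tag{6}
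$$

where the $\lambda_i$ are the poles and the constant in $O(n)$ is absolute. Formula (6) makes the rank condition quantitative. It also shows that the relevant time scales are set by the moduli of the poles. Once $H\ge7n/\min_i|\lambda_i|$, the product $\Gamma(H)\Delta(H)$ is at most twice its value for a static plant with the same gain, even if the plant never settles.

**Remark 3.** Randomness can help. Take $A=-1$, $B=C=1$, and $D=W=\mu=0$. As $H\to0$, $\Delta(H)^2$ has order $H^{-3}$. If $\Sigma_0=0$, then $\Gamma(H)^2$ has order $H^{-2}$. If $\Sigma_0>0$, then $\hat\Sigma(t)=\Sigma_0^2t/V+O(t^2)$, and $\Gamma(H)^2$ has order $H^{-1}$. A random initial state thus lowers the order of $\mathcal R(T)^2$ from $T^{-5}$ to $T^{-4}$.

### B. Duration of a single experiment

The next result is nonasymptotic. Consider the SISO plants of order at most $n\ge1$ with $W=O$, $x(0)=0$, all poles in $\operatorname{Re}s\le-1/\tau$, and static gain in $[1,2]$. No bound is placed on their transients. Let $y^\star=1$, and let $V$ be known.

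Define $T^\star(\epsilon)$ as the infimum of the durations for which a method using one experiment attains error at most $\epsilon$, with probability at least $3/4$, on every such plant.

**Theorem 4.** *For $0<\epsilon<1/4$, put $T_0=V/\epsilon^2$ and*

$$
\Phi=\max\left\{T_0,\ (n\tau)^{\frac{4n}{4n+1}}\,T_0^{\frac1{4n+1}}\right\}.
$$

*Then $\Phi/16\le T^\star(\epsilon)\le1536\,\Phi$.*

*Proof.* See Appendix E. ∎

For fixed $n,V,\epsilon$, the required duration is a vanishing fraction of $\tau$ as $\tau\to\infty$. The upper bound uses one ridge regression, in the spirit of [9], [15]. The lower bound uses a cluster of poles, as in super-resolution [16].

## VII. Conclusion

For minimal plants satisfying the rank condition, we have shown that the asymptotic difficulty of learning the feedforward is a steering cost times a detection error. Random step tests and least squares attain this limit, in the local sense of Definition 3, up to factors that do not depend on the order.

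It remains open to remove the factor $4$ in duration and to obtain a plant-by-plant law for small $N$. We have not treated the PI gain, whose sensitivity to the plant involves all frequencies.

## Appendix

### A. Dual description of the detection error

**Lemma 1.** *The maximum in Definition 2 is attained, and*

$$
\Delta(H)=\max_{a\perp\mathcal U^0,\ \|a\|=1}\ \min\big\{\|\mathcal F^*Q\|:\ Q\in L^2([0,H];\mathbb R^p),\ \mathcal Y^*Q=J^\top a\big\}.
$$

*Proof.* Since $V\succ O$, the operator $\mathcal F\mathcal F^*$ is invertible. Put $\mathcal I=\mathcal Y^*(\mathcal F\mathcal F^*)^{-1}\mathcal Y$. Then

$$z^\top\mathcal Iz=\min\{\|\theta\|^2:\mathcal F\theta=\mathcal Yz\},$$

and $\ker\mathcal I=\ker M$ by (4). The seminorm $\operatorname{dist}(Jz,\mathcal U^0)$ vanishes on this kernel, so it attains its maximum on $\{z^\top\mathcal Iz\le1\}$.

Let $a\perp\mathcal U^0$, so that $J^\top a\in\operatorname{ran}\mathcal I$. The filter $Q=(\mathcal F\mathcal F^*)^{-1}\mathcal Y\mathcal I^+J^\top a$ is feasible, and

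$$
\|\mathcal F^*Q\|^2=a^\top J\mathcal I^+J^\top a=\max_{z^\top\mathcal Iz\le1}(a^\top Jz)^2.
$$

No feasible $Q$ does better, because $\mathcal Yz=\mathcal F\theta$ implies $a^\top Jz=\langle\mathcal F^*Q,\theta\rangle$. Maximizing over $a$ proves the lemma. ∎

### B. Proof of Theorem 1

In this subsection, $\Gamma$ and $\Delta$ are evaluated at $H=T/2$. Let $(\mathcal Oz)(t)=\int_0^t(\mathcal Yz)(s)\,ds$. In (2), put $z_s=(\hat x(s),u)$ and $z(g)=\mathbb E\,\overline{\zeta_s(g)z_s}$. The noise after time $s$ is centered and independent of $\zeta_s(g)$. Hence

$$
\mathcal Lg=\mathcal Oz(g),\qquad\mathcal Vg=Jz(g).\tag{7}
$$

**Lemma 2.**

*(i) The operators $\mathcal O$ and $\mathcal L$ have rank $n+p$. The equation $\mathcal Lg=\iota$ is solvable, and every solution satisfies $\mathcal Vg\in\mathcal U^\star(M)$. The same holds for $\mathsf P(M')$ when $M'$ is close to $M$.*

*(ii) For every $\epsilon>0$, some $g$ satisfies $\mathcal Lg=\iota$ and $\alpha(g)\le m\Gamma^2+\epsilon$.*

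*(iii) For every $\epsilon>0$ and unit vector $a\perp\mathcal U^0$, some $q$ satisfies $\mathcal O^*q=J^\top a$ and $\beta_a(q)\le\Delta^2+\epsilon$.*

*Proof.* (i) The choice $\zeta_s=v(s)^\top u$ gives $z(g)=m^{-1}\overline{e^{\bar As}\bar Bv(s)}$. Since $(\bar A,\bar B)$ is controllable, $g\mapsto z(g)$ is onto $\mathbb R^{n+m}$. The claims follow from (4) and (7). The argument applies to nearby $M'$ because Assumption 1 is an open condition.

(ii) We have $S_1:=\mathbb E\,\overline{z_sz_s^\top}\succeq S(H)/m$. Define

$$\zeta_s^\circ=r^\top(MS_1M^\top)^{-1}Mz_s.$$

Then $M\,\mathbb E\,\overline{\zeta_s^\circ z_s}=r$ and $\mathbb E\,\overline{(\zeta_s^\circ)^2}\le m\Gamma^2$.

Solving the filter equation and integrating by parts expresses $z_s$ as an affine function of $u$, $Y(s)$, and an integral of $Y$ over $[0,s]$ with a continuous kernel. The value $Y(s)$ is a mean-square limit of backward averages of $Y$. Hence there are $g_k$ with $\zeta(g_k)\to\zeta^\circ$ in $L^2(ds\times\mathbb P)$, and so $\mathcal Lg_k\to\iota$. For large $k$, the function $g_k+\mathcal L^+(\iota-\mathcal Lg_k)$ has the required properties.

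(iii) Given $q$, let $Q(t)=\int_t^Hq$. Then

$$\mathcal O^*q=\mathcal Y^*Q,\qquad\langle q,f_s\rangle=\int_0^HQ(t)^\top dY(s+t).$$

Suppose $\mathcal O^*q=J^\top a$. In (1), the residual $e_s(a,q)$ is then a centered functional of the noise after time $s$. Its variance is $\|\mathcal F^*Q\|^2$ for every $s$.

The functions $\int_t^Hq$ are dense in $L^2$. Choose $q_k$ whose integrals converge to the minimizer in Lemma 1. For large $k$, the function $q_k+(\mathcal O^*)^+(J^\top a-\mathcal O^*q_k)$ has the required properties. ∎

*Proof of Theorem 1.* A subscript $N$ refers to $\mathsf P(M_N)$.

*Step 1: comparison points.* Solutions of (2) depend continuously on the coefficients in every moment. Thus the operators $\mathcal O_N,\mathcal L_N,\mathcal V_N$ and the quadratic forms $\alpha_N,\beta_N$ converge in norm to their nominal values. The ranks in Lemma 2(i) are constant, so $\|\mathcal L_N^+\|$ and $\|\mathcal O_N^+\|$ are bounded for large $N$. We can also choose orthonormal bases $a_N^1,\dots,a_N^p$ of $(\mathcal U_N^0)^\perp$ that converge to a basis of $(\mathcal U^0)^\perp$.

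Fix $\epsilon>0$ and one basis sequence $a_N\to a$. Take $g,q$ from Lemma 2, and set

$$
g_N=g+\mathcal L_N^+(\iota-\mathcal L_Ng),\qquad
q_N=q+(\mathcal O_N^*)^+(J^\top a_N-\mathcal O_N^*q).
$$

Then $g_N\to g$ and $q_N\to q$. Since $J^\top a_N\perp\ker\mathcal O_N$, we have $\mathcal O_N^*q_N=J^\top a_N$. Together with (7), this gives

$$
\mathcal L_Ng_N=\iota,\qquad\mathcal L_N^*q_N=\mathcal V_N^*a_N.\tag{8}
$$

*Step 2: sampling error.* The operators $\hat{\mathcal L}$ and $\hat{\mathcal V}$, and the operator representing $\hat\beta$ as a form in $(a,q)$, are means of independent Hilbert–Schmidt operators with bounded second moments. The same holds for the empirical mean of $\phi_H\otimes\phi_H$. The latter controls $\hat\alpha$, because each $\phi_s$ is an orthogonal projection of $\phi_H$. Hence there is $\sigma_N=O_P(N^{-1/2})$ such that, for all $g',q'$,

$$
\|\hat{\mathcal L}-\mathcal L_N\|\le\sigma_N,\qquad\|\hat{\mathcal V}-\mathcal V_N\|\le\sigma_N,
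$$

$$
|\hat\alpha(g')-\alpha_N(g')|\le\sigma_N\|g'\|^2,\qquad
|\hat\beta_{a_N}(q')-\beta_{N,a_N}(q')|\le\sigma_N(1+\|q'\|^2).
$$

*Step 3: the two regressions.* Write $\hat q=\hat q_{a_N}$. Evaluate the two objectives of Algorithm 1 at $g_N$ and $q_N$. By (8) and $\sigma_N/\kappa=o_P(1)$, their minimum values are at most $m\Gamma^2+\epsilon+o_P(1)$ and $\Delta^2+\epsilon+o_P(1)$. When $\sigma_N\le\kappa$, the ridge terms absorb the errors $\sigma_N\|\hat g\|^2$ and $\sigma_N\|\hat q\|^2$. Therefore

$$
\alpha_N(\hat g)\le m\Gamma^2+\epsilon+o_P(1),\qquad
\beta_{N,a_N}(\hat q)\le\Delta^2+\epsilon+o_P(1).\tag{9}
$$

The same bounds on the minimum values show that $\|\hat g\|$ and $\|\hat q\|$ are $O_P(\kappa^{-1/2})$, and that both empirical residuals are $O_P(\kappa)$. Since $\sigma_N\kappa^{-1/2}=O_P(N^{-1/3})$,

$$
\|\mathcal L_N\hat g-\iota\|+\|\mathcal L_N^*\hat q-\mathcal V_N^*a_N\|=O_P(N^{-1/3}).\tag{10}
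$$

*Step 4: bias.* Condition on the first half of the data. By (5), the mean of $a_N^\top\hat u$ is

$$
\langle\hat q,\iota\rangle+\langle\mathcal V_N^*a_N-\mathcal L_N^*\hat q,\ \hat g\rangle.\tag{11}
$$

Let $g^\dagger=\hat g+\mathcal L_N^+(\iota-\mathcal L_N\hat g)$, so that $\mathcal L_Ng^\dagger=\iota$. Replacing $\hat g$ by $g^\dagger$ turns (11) into $a_N^\top\mathcal V_Ng^\dagger$. By Lemma 2(i), this is the common value of $a_N^\top u^\star$ over $u^\star\in\mathcal U^\star(M_N)$. By (10), the bias is therefore

$$
\langle\mathcal V_N^*a_N-\mathcal L_N^*\hat q,\ \hat g-g^\dagger\rangle=O_P(N^{-2/3}).
$$

*Step 5: variance.* In a fresh experiment, each of $\zeta_s$ and $e_s$ is the sum of a constant, a linear form in independent signs, and an independent centered Gaussian. Any such variable $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Minkowski and Cauchy–Schwarz inequalities give

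$$
\mathbb E\big(\overline{\zeta_se_s}\big)^2\le3\,\alpha_N(\hat g)\,\beta_{N,a_N}(\hat q).
$$

At least $N/2$ experiments enter $\tilde{\mathbb E}$. By (9), the conditional variances in the $p$ basis directions sum to at most

$$\frac{6p}N\big[(m\Gamma^2+\epsilon)(\Delta^2+\epsilon)+o_P(1)\big].$$

The squared distance from $\hat u$ to $\mathcal U^\star(M_N)$ is the sum of the squared errors in these directions, and the bias is negligible relative to $N^{-1/2}$. Apply Chebyshev's inequality conditionally, let $N\to\infty$, and then let $\epsilon\to0$. ∎

### C. Proof of Theorem 2

We use Pinsker's inequality, $|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$, and the following form of Girsanov's theorem [17, Sec. 3.5]. Let $\omega$ be a Brownian motion under $\mathbb P$ on a bounded interval. Let $\vartheta$ be progressively measurable, with $\|\vartheta(t)\|\le c(1+\max_{s\le t}\|\omega(s)\|)$ for a constant $c$. Then $\omega+\int\vartheta\,dt$ is a Brownian motion under a measure $\mathbb Q$ with

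$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\,\mathbb E_{\mathbb P}\!\int\|\vartheta\|^2dt.$$

In this subsection, $S,\Gamma,\Delta$ are evaluated at $2T$. A superscript $x$ denotes the first $n$ components of a vector.

*Step 1: a signal that is hard to excite.* Put

$$
\eta_0=\frac{M^\top(MSM^\top)^{-1}r}{\Gamma},\qquad
\eta^\top=\frac1T\int_0^T\eta_0^\top e^{\bar As}\,ds.
$$

Then $\eta_0^\top S\eta_0=1$. If $Mz=r$, then $\bar Az=0$, and hence

$$
\eta^\top z=\eta_0^\top z=\Gamma.\tag{12}
$$

Let $x^u$ be the noise-free response to $u$ from rest. Let $x^0$ solve the state equation in (2) with $u=0$. Define $b_0=\eta^\top(x^u+x^0,u)$. We claim that, for every admissible input,

$$
\mathbb E\,b_0(t)^2\le(2+2\sqrt2)^2,\qquad0\le t\le T.\tag{13}
$$

The function $\psi_0(t)=\eta_0^\top e^{\bar At}\bar B$ satisfies $\int_0^{2T}\|\psi_0\|^2\le2T$. The map $u\mapsto\eta^\top(x^u,u)$ has the step response $\psi(t)=T^{-1}\int_t^{t+T}\psi_0$. Therefore

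$$
|\eta^\top(x^u,u)(t)|\le\|\psi(0)\|+\int_0^T\|\dot\psi\|\le\sqrt2+2.
$$

For the unforced part, use $e^{As}\hat\Sigma(t)e^{A^\top s}\preceq\hat\Sigma(t+s)$ and Jensen's inequality:

$$
\mathbb E\big((\eta^x)^\top x^0(t)\big)^2\le\frac1T\int_t^{t+T}(\eta_0^x)^\top\hat\Sigma(s)\,\eta_0^x\,ds\le2.
$$

Minkowski's inequality now gives (13). No independence between $u$ and $x^0$ is needed.

*Step 2: a direction that is hard to detect.* By Lemma 1, there are $z_0$ and $\theta_0$ with

$$
\mathcal Yz_0=\mathcal F\theta_0\ \text{ on }[0,2T],\qquad\|\theta_0\|\le1,\qquad\operatorname{dist}(Jz_0,\mathcal U^0)=\Delta.
$$

Let $\chi(s)=\int_0^se^{A(s-t)}W^{1/2}\theta_0^w(t)\,dt$. Restarting both trajectories at time $s\le T$ shows that

$$
\mathcal Y\big[e^{\bar As}z_0-(\chi(s),0)\big]=\mathcal F\big[\theta_0(s+\cdot)\big]\quad\text{on }[0,T].
$$

Averaging over $s\in[0,T]$ gives a vector $z_1$ with

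$$
Jz_1=Jz_0,\qquad\mathcal Yz_1=\mathcal F\theta_1\ \text{ on }[0,T],\qquad\theta_1(t)=\frac1T\int_t^{t+T}\theta_0.
$$

For a scalar signal $b$, define $\Theta b=\theta_1(0)b+\dot\theta_1*b$. Young's inequality on $[0,T]$ yields

$$
\|\Theta\|\le\|\theta_1(0)\|+\int_0^T\|\dot\theta_1\|\le\frac{1+\sqrt2}{\sqrt T}.\tag{14}
$$

Now add $Mz_1b(t)$ to the stacked drifts of the state and output equations. The resulting change in the output is

$$
\mathcal F\Theta b\quad\text{on }[0,T].\tag{15}
$$

Indeed, both maps are causal, linear, and time-invariant in $b$. By (3), their step responses are $\mathcal Yz_1$ and $\mathcal F\theta_1$, which agree.

*Step 3: the perturbed plant.* Define

$$
M'_N=M(I+\gamma z_1\eta^\top),\qquad|\gamma|=\frac1{50\sqrt N},
$$

with the sign chosen so that $\gamma\eta^\top z_1\le0$. Put $k(t)=(\eta^x)^\top e^{At}(Mz_1)^x$. Take $N$ so large that $|\gamma\eta^\top z_1|<1$ and $|\gamma|\int_0^T|k|\le1/2$.

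If $M'_Nz=r$, then $z+\gamma(\eta^\top z)z_1$ is a nominal set-point equilibrium. By (12), $\eta^\top z=\Gamma/(1+\gamma\eta^\top z_1)\ge\Gamma$. Consequently,

$$
\operatorname{dist}\big(\mathcal U^\star(M'_N),\mathcal U^\star(M)\big)\ge|\gamma|\,\Gamma\Delta.\tag{16}
$$

*Step 4: indistinguishability.* Run any method on $\mathsf P(M'_N)$. In each experiment, let $b=\eta^\top(\hat x,u)$. The perturbed equations are the nominal ones with the additional drift $\gamma Mz_1b$. Hence $b=b_0+\gamma k*b$, so that $\|b\|\le2\|b_0\|$ in $L^2[0,T]$.

Let $\mathcal F_K$ be the noise-to-output operator of (2):

$$(\mathcal F_K\vartheta)(t)=\int_0^tCe^{A(t-s)}K(s)\vartheta(s)\,ds+V^{1/2}\vartheta(t).$$

It is a Volterra operator of the second kind, so it has a causal inverse. The covariance of the zero-input output equals $\mathcal F_K\mathcal F_K^*$ by (2). By (1), it also equals $\mathcal F\mathcal F^*$ plus a positive semidefinite term from $x(0)$. Thus $\|\mathcal F_K^{-1}\mathcal F\|\le1$.

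By (15), the perturbed record solves the nominal equations driven by $\omega+\int\vartheta\,dt$, where

$$\vartheta=\gamma\,\mathcal F_K^{-1}\mathcal F\Theta b.$$

This drift is adapted. It satisfies the growth condition because $u$ is bounded and $K$ is continuously differentiable. Concatenate the $N$ experiments and apply Girsanov's theorem. Under $\mathbb Q$, the records have the nominal law. Data processing, (13), and (14) therefore bound the divergence between the laws of the seed and records:

$$
\mathrm{KL}(\mathbb P_{M'_N}\|\mathbb P_M)\le\frac N2\,\gamma^2\,\frac{(1+\sqrt2)^2}T\cdot4T(2+2\sqrt2)^2
=\frac{8(1+\sqrt2)^4}{2500}<\frac18.
$$

By Pinsker's inequality, the probabilities of any event under these laws differ by at most $1/4$. By (16), $\hat u$ cannot be at distance less than $|\gamma|\Gamma\Delta/2$ from both equilibrium sets. The two failure probabilities thus sum to at least $3/4$, which proves the theorem. ∎

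For the variant in Remark 2(ii), run the same proof on (1), conditioning on the initial states when applying Girsanov's theorem. In Step 1, $x^0$ is the unforced state of (1), whose second moment satisfies the same inequality as $\hat\Sigma$. In Step 4, shift $(\omega_1,\omega_2)$ by the drift $\gamma\Theta b$.

### D. Proof of Theorem 3

Write $\partial=d/dt$. Let $\mathcal W$ be the set of real functions $\varphi$ on $[0,H]$ that have $n$ derivatives in $L^2$ and satisfy $\varphi^{(i)}(0)=\varphi^{(i)}(H)=0$ for $i<n$. We extend them by zero. For a real monic polynomial $f$ of degree $n$, put

$$
\Lambda_f=\inf\left\{\sqrt H\,\|f(\partial)\varphi\|:\ \varphi\in\mathcal W,\ \int\varphi=1\right\}.
$$

**Lemma 3.** $10^{-n}\,\mathsf M_f(H)\le\Lambda_f\le\sqrt2\,\mathsf M_f(H)$.

*Proof.* For the upper bound, let $\varphi$ be the convolution of one uniform density on $[0,H/2]$ and $n$ uniform densities on $[0,\ell]$, where $\ell=H/(2n)$. Since $(\sin x/x)^2\le(1+x^2/3)^{-1}$, the Fourier transform of each short density has squared modulus at most $(1+\ell^2\xi^2/12)^{-1}$. Since $f$ is real,

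$$|f(\mathrm j\xi)|^2=\prod_i|\xi^2+\lambda_i^2|\le\prod_i(\xi^2+|\lambda_i|^2).$$

Each ratio $(\xi^2+|\lambda_i|^2)/(1+\ell^2\xi^2/12)$ is at most $\max\{|\lambda_i|^2,12/\ell^2\}$, and $\sqrt{12}/\ell<7n/H$. The long density has squared norm $2/H$. Plancherel's theorem gives the upper bound.

For the lower bound, take any feasible $\varphi$. Its Laplace transform $F$ is entire, with $F(0)=1$ and

$$|f(s)F(s)|\le\sqrt H\,\|f(\partial)\varphi\|\,e^{H\max\{0,-\operatorname{Re}s\}}.$$

Average the logarithm over the circle $|s|=7n/H$. By Jensen's formula, the average of $\log|F|$ is nonnegative, and that of $\log|f|$ is $\log\mathsf M_f(H)$. Thus $\mathsf M_f(H)\le e^{7n/\pi}\sqrt H\,\|f(\partial)\varphi\|$. Finally, $e^{7/\pi}<10$. ∎

*Proof of Theorem 3.* Write the transfer function as $\nu/d$. Then $|\nu(0)|=|\det M|$.

Suppose first that $\hat\Sigma=O$. In controller canonical form, trajectories are given by $u=d(\partial)v$, with output $\nu(\partial)v$ and state $(v,\dots,v^{(n-1)})$. Moving from rest to a set-point equilibrium means that $v(0)=0$, $\dot v\in\mathcal W$, and $\nu(0)\int\dot v=y^\star$. Since $\dot u=d(\partial)\dot v$,

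$$\Gamma(H)=|y^\star|\,\Lambda_d/|\det M|.$$

A nonzero $\hat\Sigma$ can only decrease $\Gamma(H)$.

Next consider $\Delta(H)$. Noise-free outputs $y$ under a constant input satisfy $d(\partial)y=\nu(0)u$. By observability, those with $u=0$ fill $\ker d(\partial)$. A function $Q$ is orthogonal to this kernel exactly when $Q=d(-\partial)\varphi$ for some $\varphi\in\mathcal W$. To see this, solve for $\varphi$ with zero initial data and integrate by parts. For such $Q$, we have $\int Qy=\nu(0)u\int\varphi$. The constraint in Lemma 1 with $a=1$ is therefore $\nu(0)\int\varphi=1$.

We have $\mathcal F^*Q=(W^{1/2}\varrho,V^{1/2}Q)$, where $\varrho(t)=\int_t^He^{A^\top(s-t)}C^\top Q(s)\,ds$. The function $\varrho$ vanishes at $H$, and it vanishes at $0$ because $Q$ annihilates the free responses. Its extension by zero thus solves $-\dot\varrho=A^\top\varrho+C^\top Q$ on $\mathbb R$. Plancherel's theorem and the definition of $c$ give $\|\mathcal F^*Q\|^2=V\|c(\partial)\varphi\|^2$. Hence

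$$\Delta(H)=\sqrt{V/H}\,\Lambda_c/|\det M|.$$

Lemma 3 completes the proof. ∎

### E. Proof of Theorem 4

*Upper bound.* Take a minimal realization, and let $u^\star$ be its equilibrium input. Apply a unit step for time $3H$, and form

$$
Z(t)=\frac{Y(t+H)-Y(t)}H,\qquad(\hat{\mathcal T}g)(t)=\frac1H\int_0^HZ(s+t)g(s)\,ds.
$$

Let $|\cdot|_H$ be the root-mean-square norm on $[0,H]$, and put $\kappa^2=2V/H$. Let $\hat g$ minimize $|\hat{\mathcal T}g-1|_H^2+\kappa^2|g|_H^2$, and return $\hat u=H^{-1}\int_0^H\hat g$.

Let $\mathcal T=\mathbb E\hat{\mathcal T}$. By the Cauchy–Schwarz inequality, $\|\hat{\mathcal T}-\mathcal T\|\le\sigma$, where

$$\sigma^2=\frac1H\int_0^{2H}(Z-\mathbb EZ)^2\,dt,\qquad\mathbb E\sigma^2=\kappa^2.$$

Moreover, $\mathcal Tg=\mathcal Yz$ for

$$
z=\left(\frac1H\int_0^He^{\bar At}dt\right)\left(\frac1H\int_0^He^{\bar As}\bar Bg(s)\,ds\right),\qquad Jz=\frac1H\int_0^Hg.
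$$

By Definition 1, some $g^\star$ with $|g^\star|_H=\Gamma(H)$ makes the second factor a set-point equilibrium. Then $\mathcal Tg^\star=1$, so the minimum value of the objective is at most $(\sigma^2+\kappa^2)\Gamma(H)^2$. Another application of the Cauchy–Schwarz inequality gives

$$
|\mathcal T\hat g-1|_H\le|\hat{\mathcal T}\hat g-1|_H+\sigma|\hat g|_H\le(\kappa+\sigma^2/\kappa)\,\Gamma(H).
$$

Since $W=O$, Definition 2 gives $|\hat u-u^\star|\le\Delta(H)\sqrt{H/V}\,|\mathcal T\hat g-1|_H$. Also, $|\det M|\ge\prod_i|\lambda_i|$ because the static gain is at least $1$. Theorem 3, or direct calculation for a static plant, now yields

$$
\mathbb E|\hat u-u^\star|\le2\sqrt2\,\Gamma(H)\Delta(H)\le4\sqrt2\,\sqrt{V/H}\,\max\{1,7n\tau/H\}^{2n}.
$$

By definition, $(T_0/\Phi)\max\{1,n\tau/\Phi\}^{4n}\le1$. Hence the right-hand side is at most $\epsilon/4$ when $H=512\,\Phi$. Markov's inequality proves the upper bound.

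*Lower bound.* Choose distinct $\tau_1,\dots,\tau_{2n}\in[\tau/2,\tau]$. Split the partial fractions of

$$4\epsilon\prod_{i=1}^{2n}(1+s\tau_i)^{-1}=F_1(s)-F_0(s)$$

so that each $F_i$ has $n$ poles. The plants $G_i=F_i+1-F_0(0)$ belong to the class and have static gains $1$ and $1+4\epsilon$. Their equilibrium inputs differ by more than $2\epsilon$.

The impulse response of $G_1-G_0$ is nonnegative. Its integral over $[0,T]$ is at most

$$
4\epsilon\min\left\{1,\frac{(2T/\tau)^{2n}}{(2n)!}\right\}\le4\epsilon\min\left\{1,\frac{eT}{n\tau}\right\}^{2n}.
$$

This bounds the difference of the two noise-free outputs for every input with $|u|\le1$. Girsanov's theorem gives

$$\mathrm{KL}\le8\,(T/T_0)\min\{1,eT/(n\tau)\}^{4n}.$$

Success with probability $3/4$ on both plants requires $\mathrm{KL}\ge1/2$, by Pinsker's inequality. Therefore $T\ge T_0/16$ and $T^{4n+1}\ge(T_0/16)(n\tau/e)^{4n}$. Together, these inequalities give $T\ge\Phi/16$. ∎
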